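# The Delay Threshold of Asynchronous Parallel Coordinate Minimization for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing solvers for MAP inference can be run by many unsynchronized workers on shared memory. Meshi and Schwing [2017] obtained a linear speedup for such a solver, provided that its iterates stay bounded and its gradient stays away from zero. We remove these assumptions on factor graphs, without changing the algorithm. Suppose there are $n$ messages, degrees and label sets are bounded, and each factor has range at most $\Lambda$ times the smoothing parameter. Then the sequential rate holds all the way to the optimum for delays of order $ne^{-\Lambda/2}/(1+\Lambda)$, even with inconsistent reads. We also show that exponential dependence on $\Lambda$ is necessary: a delay of $ne^{-\Omega(\Lambda)}$ can keep the solver far from the optimum for a time exponential in $n$.

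## 1 Introduction

Maximum a-posteriori (MAP) inference asks for the highest-scoring assignment in a graphical model. A standard approximation minimizes a smoothed dual $f$ of its linear programming relaxation. Block coordinate minimization suits this objective, since each block has a closed-form minimizer and no step size is needed.

For large models, Meshi and Schwing [2017] proposed to run these updates asynchronously, and called the method APCM. Their main theorem concerns the Pencil update. With $n$ blocks and smoothing parameter $\gamma$, it bounds the expected error after $t$ writes by $8nB/(\gamma t)$ when the delay is at most $\gamma c/(32M)$. It makes three assumptions about the trajectory:

- the reparameterized factors are bounded by $M$;
- the squared distance to an optimum is bounded by $B$;
- the squared gradient norm is at least $c$.

The last assumption must eventually fail on a convergent run, so the theorem does not give convergence for any positive delay. Its authors list this restriction as a subject for future work.

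We determine how much delay the same algorithm can tolerate.

1. On factor graphs we prove the bound $3nB/(\gamma t)$ with none of the three assumptions, and we bound $B$ in terms of the input. For fixed local parameters, the allowed delay is linear in $n$ (Theorem 1).
2. On general region graphs we keep the bound $M$ and drop the gradient assumption. If a gradient bound $c$ is available, the allowed delay grows as $\sqrt{nc}$ rather than $c$ (Theorem 2).
3. We construct bounded-degree models on which a delay that is an exponentially small fraction of $n$, as a function of $\Lambda$, causes exponential slowdown (Theorem 3).

The worst-case threshold is therefore $ne^{-\Theta(\Lambda)}$. We do not determine the constant in the exponent.

## 2 Related Work

The closest work is Meshi and Schwing [2017], and we know of no later improvement of its guarantee. The sequential analysis is due to Meshi et al. [2012], who measured the progress of an update by a divergence between beliefs. Lee et al. [2020] gave accelerated sequential variants. Our passage from progress to a rate is a weighted form of the argument of Nesterov [2012].

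Asynchronous coordinate methods with gradient steps are better understood. Liu et al. [2015] and Cheung et al. [2021a] obtain linear speedup for delays up to order $\sqrt n$. Sun et al. [2017] allow block-dependent delays at the price of smaller steps. Like Cheung et al. [2021a], we amortize errors against progress. They also dispense with uniform sampling in the order of writes, an assumption we keep. Counting conflicts between sparse updates goes back to Recht et al. [2011] and Mania et al. [2017].

Exact minimization has been analyzed for other objectives. For positive definite quadratics, Avron et al. [2015] and Carson and Ma [2026] allow delays linear in the dimension on sparse problems. Our Lemma 1 is an analogue, for adaptive schedules, of Lemma 2 of Carson and Ma. Hsieh et al. [2015] treat duals of regularized risk minimization under an error bound, with delays of order $n^{1/6}$. In these settings, as for gradient steps, a long step guarantees a large decrease. This fails for MAP inference, where a Pencil update can move an unlikely label a long way while barely changing $f$.

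On the negative side, Cheung et al. [2021b] give schedules that stall coordinate gradient descent. De Sa et al. [2016] show that asynchrony can slow Gibbs sampling exponentially. Theorem 3 exhibits such a slowdown for exact minimization of a convex objective of bounded degree.

## 3 Approach

We use the setting of Meshi and Schwing [2017]. Each region $r$ is a set of discrete variables with a real-valued factor $\theta_r$. The region graph has $n$ edges $s=(p,r)$, each joining a parent $p$ to a child $r\subsetneq p$. Each edge carries a message $\delta_{pr}(x_r)$, called a *block*. The objective is

$$f(\delta)=\gamma\sum_r\log\sum_{x_r}e^{\hat\theta^\delta_r(x_r)/\gamma},\qquad \hat\theta_r^\delta=\theta_r+\sum_{p}\delta_{pr}-\sum_{r'}\delta_{rr'},$$

where the last two sums run over the parents and the children of $r$.

The sum over $r$ of the mean entry of $\hat\theta_r^\delta$ does not depend on $\delta$. Hence $f$ is a coercive function of the centered tables, which range over an affine space, and its minimum $f^*$ is attained.

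The beliefs are $\mu_r\propto e^{\hat\theta_r^\delta/\gamma}$, and $\mu_p(x_r)$ denotes a marginal. The gradient in block $s=(p,r)$ is $\mu_r(x_r)-\mu_p(x_r)$. The Pencil update minimizes over this block by adding

$$v_s(\delta)(x_r)=\tfrac\gamma2\big(\log\mu_p(x_r)-\log\mu_r(x_r)\big).$$

**Algorithm.** Start at $\delta^0=0$. At write $t$, a block $s_t$ is drawn uniformly, independently of the history $\mathcal F_t$. The worker misses a set of recent writes

$$J_t\subseteq W_t:=\{d\ge0: t-\tau\le d<t\}.$$

It atomically adds to block $s_t$ the increment

$$u_t=v_{s_t}\Big(\delta^t-\sum_{d\in J_t}u_d\Big),$$

where each $u_d$ is placed in its own block. This is APCM-Pencil with delay $\tau$.

The set $J_t$ may depend on the history and on $s_t$. Reads are *consistent* if $J_t$ always has the form $\{k(t),\dots,t-1\}$, which is the case analyzed by Meshi and Schwing.

**Parameters.** Let $K$ be the largest number of assignments of a child region, and set

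$$\Delta=\max_{(p,r)}(\deg p+\deg r),\qquad \Lambda=\max_r\frac{\max\theta_r-\min\theta_r}{\gamma},\qquad q=\frac{\tau\Delta}{n}.$$

For a horizon $T\ge1$, let
$$B=\max_{t<T}\mathbb E\operatorname{dist}(\delta^t,\arg\min f)^2 .$$
This is at most the constant $B$ of Meshi and Schwing.

A *factor graph* is a region graph whose children are all single variables. This covers the usual local polytope relaxation with factors of any arity.

## 4 Analysis

Dividing $\theta$, $\delta$ and $f$ by $\gamma$ reduces everything to $\gamma=1$. We use this normalization in the two propositions and in all proofs, which are in the supplementary material.

For a table $w$, write $|w|=\max w-\min w$. For $s=(p,r)$, let

$$H_s(\delta)=\sum_{x_r}\Big(\sqrt{\mu_p(x_r)}-\sqrt{\mu_r(x_r)}\Big)^2 .$$

Abbreviate $v_t=v_{s_t}(\delta^t)$ and $H_t=H_{s_t}(\delta^t)$. Call positive nondecreasing weights $\omega_t$ *admissible* if $\omega_{t+\tau}\le2\omega_t$, and write $\langle X_t\rangle=\sum_{t<T}\omega_t\,\mathbb EX_t$.

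We begin with the cost of staleness.

**Proposition 1.** *If $q\le1/12$, then for every region graph and all admissible weights,*
$$\big\langle f(\delta^{t+1})-f(\delta^t)\big\rangle\le-(1-10q)\langle H_t\rangle+44q^2\langle|v_t|^2\rangle .$$

A write overlaps with a recent one with probability at most $q$, yet step lengths enter only with coefficient $q^2$. The reason is that two overlapping Pencil updates together cannot increase $f$. It takes a third to do harm.

We next compare step lengths with progress, without assuming that the iterates are bounded.

**Proposition 2.** *On a factor graph, suppose $384q\Delta^2K\le1$, and let $\bar v_t=\min(|v_t|,2\Lambda)$. Then:*

*(a) $B\le15nK\Lambda^2$.*

*(b) $\mathbb E\bar v_t^2\le256\Delta K(1+\Lambda)^2e^{\Lambda}\,\mathbb EH_t$.*

*(c) For the admissible weights $\omega_t=(t+1+3\tau)^2$,*
$$\langle|v_t|^2\rangle\le24\Delta^2K\langle\bar v_t^2\rangle+32\Delta^2KnB(T+3\tau).$$

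Bounds in expectation are the appropriate form here. Three writes to one block, computed from one read, multiply its $v_s$ by $-2$ up to an additive constant. If the read is refreshed at every third write, this can repeat any number of times with positive probability. So already at $\tau=2$ there need be no finite $M$ valid for all $t$.

The two propositions give our main result.

**Theorem 1.** *Consider a factor graph. Let $c\ge0$ satisfy $\mathbb E\|\nabla f(\delta^t)\|^2\ge c$ for $t<T$; the choice $c=0$ is always allowed. If*
$$\tau\le\frac{\max\{\,ne^{-\Lambda/2},\ \sqrt{nc}\,\}}{1000\,\Delta^3K(1+\Lambda)},$$
*then*
$$\mathbb Ef(\delta^T)-f^*\le\frac{3nB}{\gamma T},\qquad B\le15nK\Lambda^2\gamma^2 .$$

With $c=0$, the condition involves only the input, and the bound holds for every $T$. It matches the sequential bound up to a constant. It therefore gives a linear speedup when order $\tau$ workers execute the writes in parallel.

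For general region graphs we retain a bound on the factors.

**Theorem 2.** *Consider any region graph, with $c\ge0$ as above. Suppose that almost surely $\max\hat\theta_r^{\delta^t}-\min\hat\theta_r^{\delta^t}\le2M$ for all $r$ and $t<T$. If*
$$\tau\le\frac1{100\Delta}\max\Big\{\frac{ne^{-M/\gamma}}{\sqrt K},\ \frac{\gamma\sqrt{nc}}{M}\Big\},$$
*then $\mathbb Ef(\delta^T)-f^*\le3nB/(\gamma T)$.*

The first term is free of $c$. The second is $0.32\sqrt{n/c}/\Delta$ times the earlier limit $\gamma c/(32M)$, and $c\le2n$ always holds. For fixed $c$ and fixed local parameters, this term alone raises the delay from order $1$ to order $\sqrt n$.

The earlier limit is stated without a degree factor. However, the step leading to Eq. (14) of Meshi and Schwing [2017] counts a modified region once, although it occurs in their sum once per incident block. Restoring this multiplicity introduces a factor of order $\Delta$ there too.

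One might hope to replace the exponential factors by polynomial ones. This is impossible.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $\gamma>0$, $\Lambda\ge C$ and $n_0\ge e^{C\Lambda}$, there are*

- *a binary factor graph with $n\in[n_0,4n_0]$ blocks, $\Delta\le C$, and factor ranges at most $\Lambda\gamma$, and*
- *a schedule with delay $\tau\le ne^{-\Lambda/C}$,*

*such that, with probability at least $1-\exp(-ne^{-C\Lambda})$,*
$$f(\delta^t)-f^*\ge\gamma ne^{-C\Lambda}\qquad\text{for all }t\le\exp(ne^{-C\Lambda}).$$
*The schedule can be chosen so that $J_t$ is fixed before $s_t$ is drawn. Alternatively, it can be chosen with consistent reads.*

In this example the reparameterized factors have range $O(\Lambda\gamma)$ at all times, so the obstruction applies to Theorem 2 as well.

Consider binary factor graphs with $\Delta\le C$ and a fixed large $\Lambda$. By Theorems 1 and 3, the largest ratio $\tau/n$ that guarantees an error of $\mathrm{poly}(n)/T$ is $e^{-\Theta(\Lambda)}$.

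## 5 Conclusion

At fixed smoothing, APCM-Pencil converges at the sequential rate on bounded-degree factor graphs with a delay proportional to the size of the model. The proportion decays exponentially in $\Lambda$, and in the worst case it must.

Several questions remain. The lower bound uses an adaptive schedule and factors of very large constant arity, so pairwise models or oblivious schedules may behave better. We have not treated Star updates, non-atomic writes, or general region graphs without a bound on the factors.

# Supplementary Material

## A Analysis for the Upper Bounds

Let $\|w\|_\circ$ be the Euclidean norm of $w$ after subtracting its mean. For tables with at most $K$ entries,
$$|w|^2\le2\|w\|_\circ^2,\qquad \|w\|_\circ^2\le K|w|^2/4 .$$

**One block.** Let $Z=\sum_{x_r}\sqrt{\mu_p(x_r)\mu_r(x_r)}$. An exact update of $s=(p,r)$ multiplies both normalizing constants by $Z$ and makes both marginals equal to $g=\sqrt{\mu_p\mu_r}/Z$. It lowers $f$ by
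$$D_s=-2\log Z=\mathrm{KL}(g\|\mu_p)+\mathrm{KL}(g\|\mu_r)\ge2-2Z=H_s .$$

Adding a further table $e$ changes $f$ by $\log\mathbb E_g\exp(e)+\log\mathbb E_g\exp(-e)$. By Hoeffding's lemma,
$$f(\delta+v_s+e)-f(\delta)\le-D_s+|e|^2/4. \tag{1}$$
Taking $e=-v_s$ gives $H_s\le|v_s|^2/4$.

The entries of $\nabla_sf$ sum to zero. Together with Cauchy–Schwarz, this gives
$$\|\nabla_sf\|^2\le\tfrac12\|\nabla_sf\|_1^2\le2H_s. \tag{2}$$

For any $\delta$ and $\delta^*$, Cauchy–Schwarz also gives
$$\sum_r|\hat\theta_r^\delta-\hat\theta_r^{\delta^*}|^2\le\sum_r\deg r\sum_{s\ni r}|\delta_s-\delta^*_s|^2\le2\Delta\|\delta-\delta^*\|^2. \tag{3}$$

**Conflicts.** Let $A_{ss'}$ be the number of regions shared by blocks $s$ and $s'$. The blocks *conflict* if $A_{ss'}>0$. The matrix $A$ is a Gram matrix with diagonal $2$, other entries $0$ or $1$, and row sums at most $\Delta$. Hence $A^2\preceq\Delta A$.

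Adding $w$ to block $s'$ changes each log-marginal of its two regions by a table of range at most $|w|$. It therefore changes $v_s$ by a table of range at most $A_{ss'}|w|/2$. Set $h_t=\sum_{d\in W_t}A_{s_ts_d}|u_d|$. The state read at time $t$ differs from each $\delta^d$, $d\in W_t\cup\{t\}$, only by writes in $W_t$. Thus
$$|u_t-v_{s_t}(\delta^d)|\le h_t/2\qquad(d\in W_t\cup\{t\}). \tag{4}$$

For $X_d\ge0$, admissibility gives
$$\frac\Delta n\Big\langle\sum_{d\in W_t}X_d\Big\rangle\le2q\langle X_t\rangle. \tag{5}$$

For $d<t$, the blocks $s_d$ and $s_t$ are independent and uniform given $\mathcal F_d$. So any nonnegative functions $X_s(\delta)$ satisfy
$$\mathbb E\big[A_{s_ts_d}X_{s_t}(\delta^d)\big]\le\tfrac\Delta n\,\mathbb EX_{s_d}(\delta^d). \tag{6}$$

All expectations are finite, since only finitely many trajectories are possible up to time $T$.

**Lemma 1.** *Let $y_d\ge0$ be bounded and $\mathcal F_{d+1}$-measurable, and let $Y_t=\sum_{d\in W_t}A_{s_ts_d}y_d$. If $q\le1/4$, then $\langle Y_t^2\rangle\le12q\langle y_t^2\rangle$.*

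*Proof.* Let $w\in\mathbb R^n$ have entries $w_s=\sum_{d\in W_t:\,s_d=s}y_d$. Then
$$\mathbb E[Y_t^2\mid\mathcal F_t]=\frac{w^\top A^2w}{n}\le\frac\Delta nw^\top Aw\le\frac\Delta n\sum_{d\in W_t}(2y_d^2+2y_dY_d).$$
The last step uses that $d'<d$ in $W_t$ implies $d'\in W_d$. By (5), $\langle Y_t^2\rangle\le2q\big(3\langle y_t^2\rangle+\langle Y_t^2\rangle\big)$. Rearranging proves the claim. ∎

Take $y_d=|u_d|$. By (4), $|u_t|^2\le2|v_t|^2+h_t^2/2$, so for $q\le1/12$,
$$\langle h_t^2\rangle\le48q\langle|v_t|^2\rangle. \tag{7}$$

### A.1 Proof of Proposition 1

Let $N_t$ count the writes in $W_t$ that conflict with $s_t$. Call $t$ *clean* if $N_t=0$, and *dirty* otherwise. A dirty $t$ is *simple* if $N_t=1$ and the conflicting write is clean. Otherwise it is *complex*.

Write $D_t=D_{s_t}(\delta^t)$. Let $P_t=D_t$ for clean $t$ and $P_t=H_t$ for dirty $t$, so that $P_t\ge H_t$. A clean write is exact and changes $f$ by $-P_t$.

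**Simple writes.** Let $d$ be the conflicting write. We claim that
$$f(\delta^{t+1})-f(\delta^t)\le-H_t+2H_{s_t}(\delta^d)+3D_d. \tag{8}$$

If $d\notin J_t$, the write is exact and (8) holds. Otherwise $u_t=v_{s_t}(\delta^d)$, because write $d$ is the only one since time $d$ to touch a region of $s_t$.

Take a region shared by $s_d$ and $s_t$, and let $\mu$ be its belief at time $d$. The two writes multiply its unnormalized belief by functions $F$ and $F'$. Each is the square root of a ratio of marginals whose denominator is a marginal of $\mu$. Hence $\mathbb E_\mu F^2=\mathbb E_\mu F'^2=1$. By Cauchy–Schwarz, write $t$ changes this region's term in $f$ by
$$\log\mathbb E_\mu FF'-\log\mathbb E_\mu F\le D_d/2 .$$
The term of an unshared region of $s_t$ changes by $-D_{s_t}(\delta^d)/2\le0$. So $f(\delta^{t+1})-f(\delta^t)\le D_d$.

It remains to show $H_t\le2H_{s_t}(\delta^d)+2D_d$. If $s_t=s_d$, then $H_t=0$. Otherwise exactly one belief of $s_t$ has moved, say from $\mu$ to $\mu'$, and
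$$\|\sqrt{\mu'}-\sqrt\mu\|^2\le\mathrm{KL}(\mu'\|\mu)\le D_d.$$
Marginalization does not increase Hellinger distance, so the triangle inequality proves (8).

**Summation.** By (1) and (4), a complex write changes $f$ by at most $-H_t+h_t^2/16$. In all cases, therefore,
$$f(\delta^{t+1})-f(\delta^t)\le-P_t+\sum_{d\in W_t}A_{s_ts_d}\big(2H_{s_t}(\delta^d)+3P_d\big)+\frac{h_t^2}{16}\mathbf 1[t\text{ complex}].$$
We have $\mathbb E[A_{s_ts_d}P_d]\le(\Delta/n)\mathbb EP_d$. With (5) and (6), this gives
$$\langle f(\delta^{t+1})-f(\delta^t)\rangle\le-(1-10q)\langle P_t\rangle+\tfrac1{16}\langle h_t^2\mathbf 1[t\text{ complex}]\rangle. \tag{9}$$

**Complex writes.** Split $h_t=h_t'+h_t''$ into the contributions of clean and dirty writes $d$. By (4),
$$|u_t|^2\mathbf 1[t\text{ dirty}]\le2\sum_{d\in W_t}A_{s_ts_d}|v_{s_t}(\delta^d)|^2+h_t^2/2 .$$
By (5)–(7), the weighted sum of the right side is at most $28q\langle|v_t|^2\rangle$. Lemma 1 with $y_d=|u_d|\mathbf 1[d\text{ dirty}]$ now gives
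$$\langle(h_t'')^2\rangle\le336q^2\langle|v_t|^2\rangle .$$

If $t$ is complex and $h_t'>0$, then $N_t\ge2$, so $N_t\le2(N_t-1)$. Cauchy–Schwarz and $(A_{ss'})^2\le2A_{ss'}$ yield
$$(h_t')^2\mathbf 1[t\text{ complex}]\le4\sum_{\substack{d,d'\in W_t\\ d\ne d'}}\mathbf 1[d\text{ clean}]\,|v_d|^2A_{s_ts_d}A_{s_ts_{d'}} .$$

Fix $d$ and $d'$, and let $k=\max(0,d-\tau)$, so that $k\le d'$. Condition on $\mathcal F_k$, on $s_d$, on $s_t$, and on $d$ being clean. Then $v_d=v_{s_d}(\delta^k)$ is determined, while $s_{d'}$ is uniform on at least $n-\Delta\ge n/2$ blocks. The conditional mean of $A_{s_ts_{d'}}$ is thus at most $2\Delta/n$.

Summing over $d'$, averaging over $s_t$ and applying (5), we get
$$\langle(h_t')^2\mathbf 1[t\text{ complex}]\rangle\le16q^2\langle|v_t|^2\rangle .$$
The last term of (9) is therefore at most $\frac{2(336+16)}{16}q^2\langle|v_t|^2\rangle=44q^2\langle|v_t|^2\rangle$. ∎

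### A.2 Proof of Proposition 2

For a variable $i$, let $S_i$ consist of $i$ and its parents. For $r\in S_i$, let $\ell_{ir}=\log\mu_r(x_i)$. Up to additive constants,
$$\ell_{ii}=\theta_i+\sum_p\delta_{pi},\qquad \ell_{ip}=m_{pi}-\delta_{pi},\qquad m_{pi}=\log\sum_{x_{p\setminus i}}\exp\Big(\theta_p-\sum_{j\ne i}\delta_{pj}\Big).$$
The messages inside $m_{pi}$ do not depend on $x_i$. Hence $|m_{pi}|\le\Lambda$ for every $\delta$.

**(a)** Let $v^0_{pi}=-\frac12(\delta_{pi}+\sum_{p'}\delta_{p'i})$, so that $|v_s-v_s^0|\le\Lambda$. Define
$$\Xi(\delta)=\sum_i\Big(\Big\|\sum_p\delta_{pi}\Big\|_\circ^2+\sum_p\|\delta_{pi}\|_\circ^2\Big).$$
Expanding squares shows that $\sum_s\|v_s^0\|_\circ^2\ge\Xi/4$. It also shows, with (4), that
$$\Xi_{t+1}-\Xi_t=2\|u_t-v_t^0\|_\circ^2-2\|v_t^0\|_\circ^2\le K\Lambda^2+Kh_t^2/4-2\|v_t^0\|_\circ^2 .$$

By (7) and $48qK\le1$,
$$K\langle h_t^2\rangle/4\le\langle|v_t|^2\rangle/4\le\big\langle\|v_t^0\|_\circ^2+\Lambda^2\big\rangle .$$
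Therefore $\langle\Xi_{t+1}-(1-\frac1{4n})\Xi_t\rangle\le2K\Lambda^2\langle1\rangle$.

The weights $\omega_t=(1-\frac1{4n})^{-t}$ are admissible because $\tau\le n$, and they make the left side telescope. Since $\Xi_0=0$, we obtain $\mathbb E\Xi_T\le8nK\Lambda^2$ for every $T$.

At a minimizer $\delta^*$ all $v_s$ vanish, so $\Xi(\delta^*)\le4\sum_s\|v^0_s\|_\circ^2\le nK\Lambda^2$. Adding constants to blocks preserves optimality. Hence $B\le(\sqrt8+1)^2nK\Lambda^2\le15nK\Lambda^2$.

**(b)** Fix $\delta$ and $i$, and regard the beliefs in $S_i$ as distributions of $x_i$. Put $U=\sum_pH_{pi}$ and $\sigma=e^{-\Lambda/2}/\sqrt K$.

If $U>\sigma^2/64$, then
$$\sum_p\min(|v_{pi}|,2\Lambda)^2\le4\Delta\Lambda^2\le256\Delta\Lambda^2U/\sigma^2.$$

Otherwise every $\sqrt{\mu_r}$ is within $\sigma/8$ of $\sqrt{\mu_i}$ in each entry. If $x^*$ is a mode of $\mu_i$, then $\sqrt{\mu_r(x^*)}\ge7/(8\sqrt K)$ for all $r\in S_i$.

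The average of the $\ell_{ir}$ over $S_i$ has range at most $\Lambda$, because the messages $\delta_{pi}$ cancel. So for each label $x$, some $r\in S_i$ has $\mu_r(x)\ge e^{-\Lambda}\mu_r(x^*)$, and thus $\sqrt{\mu_r(x)}\ge7\sigma/8$. It follows that $\sqrt{\mu_r(x)}\ge\sigma/2$ for all $r\in S_i$ and all $x$.

The logarithm is $(2/\sigma)$-Lipschitz on this range, so $\sum_p|v_{pi}|^2\le8U/\sigma^2$. Summing the applicable bound over $i$ proves (b).

**(c)** Let $\bar\ell_i$ be the average of the $\ell_{ir}$ over $S_i$, and define
$$\Psi=\sum_i\Psi^{(i)},\qquad\Psi^{(i)}=\sum_{r\in S_i}\|\ell_{ir}-\bar\ell_i\|_\circ^2 .$$
Replacing $\bar\ell_i$ by any other center can only increase $\Psi^{(i)}$. The center $\ell_{ii}$ gives
$$\mathbb E\big[\|v_t\|_\circ^2\mid\mathcal F_t\big]\ge\Psi_t/(4n). \tag{10}$$
Now take as center the common log-marginal at a minimizer. Each region lies in at most $\Delta$ sets $S_i$, so (3) gives $\mathbb E\Psi_t\le\Delta^2KB/2$ for $t<T$.

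Consider a write to $(p,i)$. It adds $u_t$ to $\ell_{ii}$ and subtracts it from $\ell_{ip}$. This changes $\Psi^{(i)}$ by
$$2\|u_t-v_t\|_\circ^2-2\|v_t\|_\circ^2\le Kh_t^2/8-2\|v_t\|_\circ^2 .$$

For each other child $j$ of $p$, the write changes $\ell_{jp}$ only through $m_{pj}$. The change $w$ therefore satisfies $|w|\le\min(|u_t|,2\Lambda)\le\bar v_t+h_t/2$. By Young's inequality, $\Psi^{(j)}$ increases by at most
$$\frac{\|\ell_{jp}-\bar\ell_j\|_\circ^2}{4\Delta}+5\Delta\|w\|_\circ^2 .$$
Summed over $j$ and averaged over the block, the first terms contribute at most $\Psi_t/(4n)$. Using (10) twice,
$$\begin{aligned}\mathbb E[\Psi_{t+1}-\Psi_t]&\le\mathbb E\big[-\|v_t\|_\circ^2+\Delta^2K(3\bar v_t^2+h_t^2)\big]\\&\le\mathbb E\Big[-\frac{|v_t|^2}4-\frac{\Psi_t}{8n}+\Delta^2K(3\bar v_t^2+h_t^2)\Big].\end{aligned}$$

By (7) and the hypothesis on $q$, $\Delta^2K\langle h_t^2\rangle\le\langle|v_t|^2\rangle/8$. Hence
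$$\tfrac18\langle|v_t|^2\rangle\le3\Delta^2K\langle\bar v_t^2\rangle+\big\langle\Psi_t-\Psi_{t+1}-\Psi_t/(8n)\big\rangle .$$

Write $x_t=t+1+3\tau$. Summation by parts bounds the last term by
$$9\tau^2\Psi_0+\sum_{t<T}\Big(2x_t-\frac{x_t^2}{8n}\Big)\mathbb E\Psi_t\le(9\tau^2+8nT)\frac{\Delta^2KB}2\le4\Delta^2KnB(T+3\tau).$$
This proves (c). ∎

### A.3 Proof of Theorems 1 and 2

Use $\omega_t=x_t^2$ with $x_t=t+1+3\tau$, and put $T'=T+3\tau$. We first show that the rate follows from $q\le1/12$ and
$$10q\langle H_t\rangle+44q^2\langle|v_t|^2\rangle\le\tfrac15\langle H_t\rangle+\tfrac12nBT'. \tag{11}$$

We may assume $B>0$, since otherwise $\delta^0$ is optimal and never moves. Let $G_t=\mathbb Ef(\delta^t)-f^*$. Convexity, Cauchy–Schwarz and (2) give
$$G_t^2\le B\,\mathbb E\|\nabla f(\delta^t)\|^2\le2nB\,\mathbb EH_t\qquad(t<T).$$
Hoeffding's lemma at a minimizer, where the linear term vanishes, and (3) give $G_0\le\Delta B/4$.

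By Proposition 1, (11) and summation by parts,
$$T'^2G_T\le9\tau^2G_0+\sum_{t<T}\Big(2x_tG_t-\frac{2x_t^2G_t^2}{5nB}\Big)+\tfrac12nBT' .$$
Each summand is at most $\frac52nB$, and $9\tau^2G_0\le3\tau\cdot\frac52nB$. Thus $G_T\le3nB/T'\le3nB/T$.

It remains to check (11). Note that $c\le2n$, and that $\mathbb EH_t\ge c/(2n)$ by (2).

**Theorem 1.** The delay condition gives $q\Delta^2K\le\sqrt2/1000$, so Proposition 2 applies. Part (a) is the claimed bound on $B$. By part (b) and $\bar v_t\le2\Lambda$, we have $\langle\bar v_t^2\rangle\le\kappa\langle H_t\rangle$ with
$$\kappa=\min\{256\Delta K(1+\Lambda)^2e^\Lambda,\ 8n\Lambda^2/c\},$$
where the second entry is omitted if $c=0$.

Since $\Delta\ge2$, either branch of the delay condition gives $44q^2\cdot24\Delta^2K\kappa\le0.14$. Also $10q\le0.01$ and $44q^2\cdot32\Delta^2K\le\frac12$. Part (c) now yields (11).

**Theorem 2.** Here $|v_t|\le2M$, and every marginal on a child region has entries at least $e^{-2M}/K$. The Lipschitz bound for the logarithm gives $|v_t|^2\le2Ke^{2M}H_t$. Hence $\langle|v_t|^2\rangle\le\kappa\langle H_t\rangle$ with
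$$\kappa=\min\{2Ke^{2M},\ 8nM^2/c\}.$$

The delay condition gives $q^2\kappa\le8\cdot10^{-4}$. Moreover $H_t\le M^2$ implies $c\le2nM^2$, so $q\le\sqrt2/100$. Therefore $10q+44q^2\kappa<\frac15$, which proves (11). ∎

## B Analysis for the Lower Bound

We prove Theorem 3 by making the message updates simulate a circuit on unlikely labels. The circuit copies each signal to exponentially many detectors. At a detector, a constant number of overlapping writes overshoots the minimizer and starts a new signal. The copying more than compensates for the rarity of such overlaps.

Symbols introduced below are local to this appendix. All implicit constants are absolute, and $h$ is a sufficiently large integer.

### B.1 The model

We use the following result of Gabber and Galil [1981]. For every perfect square $N$, there is a 5-regular bipartite multigraph with $N$ vertices per side in which each left set $S$ with $|S|\le N/2$ has at least $(1+\epsilon_0)|S|$ neighbors. Here $\epsilon_0>0$ is absolute.

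Put $\rho=e^{-121}/2$ and $\kappa=e^{10}\rho^{-5}$. Composing a constant number of these graphs gives a $b$-regular bipartite multigraph, with $b$ absolute, in which every left set $S$ has at least $\min(\kappa|S|,N/2)$ neighbors. Set
$$\varepsilon=2b+121,\qquad R=2100,\qquad L=4R\varepsilon,$$
$$\lambda_j=L\max(1,h2^{j-h}),\qquad Q=\tfrac{R-1}2\lambda_h-30L.$$
Then $\lambda_1=L$, $\lambda_h=hL$, $\lambda_j\le\lambda_{j+1}\le2\lambda_j$, and $\sum_{j=1}^h\lambda_j\le3\lambda_h$.

**Graph.** There are $h^3+2$ *stages*, indexed cyclically from $0$. Each has $h$ layers of $N$ factors, called *cells*. A cell in layer $j$ has *scale* $\lambda=\lambda_j$. Cells in layer $h$ are *detectors*, and the others are *ordinary*.

Join consecutive layers by the expander, including layer $h$ of each stage and layer 1 of the next. Each edge is a binary variable, called a *wire*. It is an output of the earlier cell and an input of the later one.

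An ordinary cell also has private binary variables $y,z_1,\dots,z_{120}$. A detector has private binary variables $y,z$. Thus every cell has at most $\varepsilon$ variables, $\Delta\le\varepsilon+2$, and $n=\Theta(h^4N)$.

**Unary factors.** Set $\theta_v(0)=0$ and $\theta_v(1)=-d_v$, with *depths* $d_v$ as follows.

- Wires entering layer 1 have depth $d_0=100\lambda_h$.
- In a cell whose inputs have depth $d$, the variable $y$ has depth $d+100\lambda$.
- If that cell is ordinary, each $z_k$ has depth $d+200\lambda$ and each output has depth $d+300\lambda$.
- In a detector, $d_z=d_0+Q-L$.

In a detector, $d_y\le d_0+900\lambda_h$ and $d_z\ge d_0+1000\lambda_h$.

**Coordinates.** For a cell $p$ and $v\in p$, let $a_{pv}=\delta_{pv}(0)-\delta_{pv}(1)$. We write this coordinate as $\beta_w$ for an input $w$, as $-\alpha_w$ for an output $w$, as $\eta$ for $y$, and as $\zeta$ or $\zeta_k$ for a $z$-variable.

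Identify an assignment of $p$ with its set $S$ of ones. Up to a constant, its reparameterized score is $\theta_p(S)+\sum_{v\in S}a_{pv}$.

**Cell factors.** Set $\theta_p(\emptyset)=0$. Each variable *owns* the sets listed below. Its *gate* $g_v$ is defined so that its best owned set has score $-d_v+a_{pv}+g_v$.

| Owner | Sets | Values of $\theta_p$ | Gate |
|---|---|---|---|
| input $w$ | $\{w\}$ | $-d_w$ | $0$ |
| $y$ | $\{y,w\}$ for each input $w$ | $-d_y$ | $\max_w\beta_w$ |
| each $z$-variable | $\{z\}$; $\{z,y\}$ | $-d_z$; $-d_z+\lambda$ | $\max(0,\eta+\lambda)$ |
| ordinary output $w$ | $\{w\}$; $\{w,z_1,\dots,z_{120}\}$ | $-d_w$; $-d_w+30\lambda$ | $\max(0,\sum_k\zeta_k+30\lambda)$ |
| detector output $w$ | $\{w\}$; $\{w,z\}$ | $-d_w$; $-d_w-Q$ | $\max(0,\zeta-Q)$ |

All unlisted sets get the value $-C_0h$, for a sufficiently large constant $C_0$.

**Initial state.** Take $\alpha=\beta=\eta=0$ and $\zeta=-\lambda/2$ everywhere, except that $\eta=-\lambda$ in the detectors of stage 0. Absorbing these messages into $\theta$ gives an equivalent run that starts at $\delta^0=0$. All factor ranges are $O(h)$.

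### B.2 Exact updates

For a wire, let $\lambda'$ be the scale of its source cell, or $L$ if that cell is a detector. Call a state *legal* if:

- on every wire, $\alpha,\beta\in[-2\varepsilon,32\lambda']$;
- in every ordinary cell, $\eta\in[-17\lambda,2\varepsilon]$ and $\zeta_k\in[-\lambda/2-2\varepsilon,\varepsilon]$;
- in every detector, $\eta\in[-500\lambda,2\varepsilon]$ and $\zeta\in[-\lambda/2-2\varepsilon,Q+31L]$.

The initial state is legal.

**Lemma 2.** *At a legal state, exact updates obey the following rules with additive error at most $\varepsilon$:*
$$\alpha_w\leftarrow\frac{g_w+\beta_w}2,\qquad\beta_w\leftarrow\frac{\alpha_w}2,\qquad\eta\leftarrow-\frac{g_y}2,\qquad\zeta\leftarrow-\frac{g_z}2 .$$
*Here $g_w$ is the gate in the source cell of $w$. In a detector, $g_y$ is replaced by $\max(g_y,\ d_y-d_z+\zeta+\lambda)$, which equals $g_y$ if $\zeta\le\lambda$. Exact updates preserve legality.*

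*Proof.* All coordinates and all listed scores are $O(h)$. For large $C_0$, unlisted sets therefore score below all listed sets. We check that $\emptyset$ is the best set, and that the best set containing $v$ can be taken to be owned by $v$, apart from the stated exception.

In an ordinary cell, $a_{pv}+g_v\in[-50\lambda,50\lambda]$ for every $v$. So all nonempty sets have negative score. A listed set that contains $v$ but is not owned by it has an owner deeper by at least $100\lambda$. It cannot beat the best set owned by $v$.

In a detector, every listed nonempty set has score at most $-d_0+50\lambda<0$. For an input $w$, the score of $\{y,w\}$ minus that of $\{w\}$ is $\eta-100\lambda<0$. For an output $w$, the score of $\{w,z\}$ minus that of $\{z\}$ is $-L-\alpha_w<0$. Finally, $\{z,y\}$ has score $-d_y+\eta+(d_y-d_z+\zeta+\lambda)$, which gives the modified gate.

Replacing each log-sum-exp by its maximum now shows that the log-odds of $v$ under $\mu_p$ are within $\varepsilon$ of $-d_v+a_{pv}+g_v$. Under $\mu_v$ they equal $-d_v-\sum_{p'}a_{p'v}$. The Pencil update subtracts half of their difference from $a_{pv}$, which gives the four rules.

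Legality follows from the rules and the bounds $g_w\in[0,31\lambda']$, $g_y\in[-2\varepsilon,32\lambda]$ and $g_z\in[0,\lambda+2\varepsilon]$. The modified gate lies in $[-2\varepsilon,933\lambda]$. ∎

### B.3 The schedule

Give each block an independent rate-one Poisson clock, and write the block when its clock rings. The resulting block sequence is i.i.d. uniform. The merged ring times are independent of that sequence, and we include them in $\mathcal F_0$.

Divide time into periods $j=0,1,\dots$. Each consists of a *burst* of length $\ell=e^{-h/R}$, followed by $4h-1$ rounds of length one. Put $\tau=\lceil2n\ell\rceil$.

A detector is *loaded* if $\eta\le-\lambda$ and $\zeta\le-\lambda/2+3\varepsilon$. Consider a detector of stage $j$ that is loaded at the start of burst $j$. Call the writes to its $\zeta$-block *special* from then until the first of these events:

- $R$ special writes to it have been made;
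- another block of the cell has been written;
- $\tau$ writes in total have been made in the burst;
- the burst ends.

In the first schedule, the detector's special writes are hidden from all readers until that event, and nothing else is hidden. Then $J_t$ is determined before $s_t$ is drawn. In the second schedule, special writes read the state at the start of the burst, and all other writes read the current state. Then reads are consistent. Both schedules have delay at most $\tau$, and what follows applies to both.

Let $\zeta^0$ be the detector's value at the start of the burst. Let $\zeta^*\in[-\varepsilon,\varepsilon]$ be the result of an exact update at that moment. Every special write adds the same positive amount $\zeta^*-\zeta^0$. After $R$ of them,
$$\zeta=R\zeta^*-(R-1)\zeta^0\in[Q+29L,\ Q+31L]. \tag{12}$$

Thus special writes preserve legality. Every other write is computed from a legal state in which its own coordinate is current, so it obeys Lemma 2. The whole trajectory is legal.

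### B.4 Proof of Theorem 3

Put $m=Ne^{-5h}$. We show inductively that stage $j$ has at least $m$ loaded detectors at the start of period $j$. This holds for $j=0$.

We use $O(h)$ Chernoff bounds per period, each for a sum of independent indicators, conditionally on earlier choices where needed. A lower bound says that a sum with mean at least $Ne^{-O(h)}$ reaches half of its mean. An upper bound says that a sum with mean at most $x$, where $x\ge Ne^{-O(h)}$, is at most $2x$. Each fails with probability at most $\exp(-Ne^{-O(h)})$. We argue on the event that none fails. In particular, each burst contains at most $\tau$ writes.

**Step 1: firing.** A loaded detector *fires* if, during the burst, its $\zeta$-clock rings exactly $R$ times and the other clocks of its cell are silent. This has probability at least $e^{-\varepsilon}\ell^R/R!\ge2e^{-2h}$. So at least $Ne^{-7h}$ detectors fire.

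Call a cell *on* if its output gates are at least $29\lambda'$. By (12), the fired detectors are on at the end of the burst.

**Step 2: copying.** Suppose $x$ selected cells in a layer are on. Let $\lambda\le2\lambda'$ be the scale of the next layer. Over four rounds we select cells in that layer, using Lemma 2 for each inequality.

1. Keep the selected cells whose $\zeta$-clocks are all silent. Choose one wire from them to each of their neighbors, and keep the wires whose $\alpha$-clock rings. These end the round with $\alpha\ge14\lambda'$.
2. Keep the wires whose $\alpha$-clock is silent and whose $\beta$-clock rings. These end with $\beta\ge6\lambda'\ge3\lambda$.
3. Keep the target cells for which the chosen $\beta$-clock is silent and the $\eta$-clock rings. These end with $\eta\le-\lambda$.
4. Keep the cells whose $\eta$-clock is silent and whose 120 $\zeta$-clocks all ring. These end with every $\zeta_k\ge-\varepsilon$, so they are on.

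There are five selections, two of them in the first round. Each involves at most 121 clocks per candidate, and different candidates use different clocks. So each candidate survives independently with probability at least $e^{-121}=2\rho$, and each selection keeps a fraction at least $\rho$. The new count is at least
$$\rho^4\min(\kappa\rho x,N/2)=\min(e^{10}x,\ \rho^4N/2).$$

Repeat this $h$ times, starting from the fired detectors and omitting the very last round. At the end of the period, at least $\rho^4N/2$ selected detectors of stage $j+1$ have $\eta\le-\lambda$. The selection has not used the $\zeta$-clocks of that stage's detectors during period $j$.

**Step 3: resetting.** Call a cell *quiet* if $\alpha,\beta\le3\varepsilon$ on all its input wires, $\eta\ge-3\varepsilon$, and every $\zeta\le-\lambda/2+3\varepsilon$. A quiet cell has zero output gates. We claim that all but $\rho^4N/4$ detectors of stage $j+1$ are quiet at the start of period $j$.

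Suppose the gates feeding a cell stay zero, the cell's $\zeta$-coordinates are at most $\lambda$, and the writes to the cell and its input wires are exact. By Lemma 2, each of the three conditions defining quiet persists once it and the preceding ones hold. On each input wire, the quantity $\max(\alpha,\beta,2\varepsilon)-2\varepsilon$ never increases, and it at least halves over any interval in which both clocks ring.

Hence the cell becomes quiet after $h+2$ intervals in each of which all these clocks ring. The wires need $h$ intervals, since $32\lambda_h2^{-h}\le\varepsilon$. One more suffices for $\eta$, and one for the $\zeta$-coordinates.

If $j\le h^3$, neither stage $j$ nor stage $j+1$ has had a burst. Stage $j+1$ has then been quiet from the start.

Otherwise, neither stage has had a burst in the previous $h^3$ periods. Divide the last $2h^4$ time units before period $j$ into $2h^2$ intervals of length $h^2$. Call a block of these two stages *late* if it is silent throughout one of the intervals. Blocks are late independently, each with probability at most $2h^2e^{-h^2}$. There are at most $2\varepsilon hN$ such blocks, so for large $h$ at most $\rho^4Nb^{-h}/4$ are late.

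Take a detector of stage $j+1$ with no late block in its own cell or in its ancestors up to $h$ layers back. The first interval makes $\zeta\le\varepsilon$ in it and in its ancestor detectors of stage $j$. Its ancestors in stage $j+1$, and then the detector itself, become quiet layer by layer. This takes $1+h(h+2)\le2h^2$ intervals. A late block excludes at most $b^h$ detectors, which proves the claim.

**Step 4: reloading.** At least $\rho^4N/4$ of the detectors selected in Step 2 were quiet at the start of period $j$. Each has its $\zeta$-clock silent throughout the period with probability at least $e^{-4h}$, independently of the selection. Every such detector is loaded at the start of period $j+1$. Their number is at least $\rho^4Ne^{-4h}/8\ge m$, which completes the induction.

**Step 5: the objective.** In each burst, at least $me^{-\varepsilon}/2$ loaded detectors receive no write at all. In such a detector, an exact update would raise $\zeta$ by at least $\lambda/2-4\varepsilon\ge1$. So the two log-odds in its $\zeta$-block differ by at least 2.

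The unary log-odds $-d_z-\zeta$ have absolute value $O(h)$. Hence the two beliefs differ by at least $e^{-O(h)}$, and by (2) the exact update would lower $f$ by at least $e^{-O(h)}$. These blocks share no region, so their decreases add. Throughout the burst, therefore,
$$f-f^*\ge ne^{-O(h)} .$$
Between bursts all writes are exact and $f$ does not increase. The bound at the next burst thus holds at those times too.

**Parameters.** Take $h=\lfloor\Lambda/C_1\rfloor$, with $C_1$ large enough that all factor ranges are at most $\Lambda$. Take the smallest perfect square $N$ for which $n\ge n_0$.

For a sufficiently large $C$, the assumptions $\Lambda\ge C$ and $n_0\ge e^{C\Lambda}$ give $n\le4n_0$ and $\tau\le ne^{-\Lambda/C}$. A union bound shows that the first $\lceil\exp(ne^{-C\Lambda})\rceil+2$ periods all succeed with probability at least $1-\exp(-ne^{-C\Lambda})$. Each successful period contains a write. Step 5 then gives $f(\delta^t)-f^*\ge ne^{-C\Lambda}$ for all $t\le\exp(ne^{-C\Lambda})$, and rescaling by $\gamma$ proves the theorem. ∎
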